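# The Limits of Least Squares for Prediction in Marginally Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a marginally stable linear system with bounded adversarial noise can be predicted from its empirical moments. Ghai, Lee, Singh, Zhang and Zhang proved that online ridge regression has regret $\tilde O(T^{(2r+1)/(2r+2)})$, where $r$ is the size of the largest Jordan block, and asked whether this rate is optimal. We show that the best rate attainable by least squares, over all regularizers, is
$$\Theta\big(T^{2r/(2r+1)}\ln T\big).$$
A norm constraint attains it. Against the best matrix in hindsight, the lower bound extends to every predictor that sees the past only through its first and second moments and a short window of recent states. Higher moments help, but no fixed degree suffices: with moments up to degree $D$, the optimal regret is $T^{\Theta(1/D)}$. The main tool is a symmetrization argument with a stopping rule, which turns a sequence that is hard for least squares into one that is hard for any given function of the same statistics.

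## 1 Introduction

A learner watches the trajectory of a linear dynamical system
$$x_t=Ax_{t-1}+Bu_{t-1}+\xi_t \tag{1}$$
and must announce each state before it appears. The matrices are unknown, and the noise $\xi_t$ is bounded but otherwise arbitrary. When $A$ has spectral radius one and Jordan blocks of size $r$, the state can reach size $t^r$, so regret bounds that scale with the observations say nothing.

Ghai, Lee, Singh, Zhang and Zhang [GLS+20] showed that the standard identification method still works here. With a suitably large ridge penalty, online least squares has regret $\tilde O(T^{(2r+1)/(2r+2)})$. Their first open question asks whether this rate can be improved.

There are many natural candidates. One can change the penalty, constrain the estimate to be stable, use total least squares or instrumental variables, or average over a posterior. All of these methods compress the past into its second moments. Under Gaussian noise, that compression loses nothing.

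We determine what it loses under adversarial noise. Constraining least squares to a ball improves the regret to $O(T^{2r/(2r+1)}\ln T)$, which for diagonalizable systems replaces the exponent $3/4$ by $2/3$. Our main result is that nothing computed from the same statistics does better by more than a constant factor. The lower bound places no restriction on running time, and does not require the prediction to be linear in the state.

The obstruction is that the adversary can use a long quiet period to bias the moments, and then make the state large. Each new observation then nearly reveals the relevant parameter. The accumulated moments, however, do not reveal the sign of their own bias.

**Paper structure.** Section 2 defines the predictors we consider, and Section 3 discusses earlier work. Section 4 states the results, and Section 5 explains the ideas. Appendix A proves the upper bound. Appendix B embeds regression problems into linear systems, and Appendices C and D use this embedding to prove the main lower bounds. Appendix E treats higher moments.

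## 2 Problem setting and algorithms

### 2.1 Prediction and regret

Let $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. Write $v_t=(x_t;u_t)$ and $W^*=(A,B)$, and set $v_t=0$ for $t<0$. After seeing $v_t$, the learner outputs $\hat x_{t+1}$. Define
$$L_t(W)=\sum_{s=0}^{t-1}\|x_{s+1}-Wv_s\|^2,\qquad R_t(W)=\sum_{s=0}^{t-1}\|x_{s+1}-\hat x_{s+1}\|^2-L_t(W).$$
As in [GLS+20], there are two notions of regret. The regret against the true system is $R_t(W^*)$. The regret against the best matrix in hindsight is $R_t=\max_{\|W\|_F\le K}R_t(W)$, where $K\ge\|W^*\|_F$ is known.

### 2.2 Moment predictors

**Definition 2.1.** A *moment predictor of degree $D$ and memory $\ell\ge1$* computes $\hat x_{t+1}$ as a Borel function of

- the time $t$,
- the last $\ell$ regressors $v_t,\dots,v_{t-\ell+1}$, and
- the sums $\sum_{s=0}^tP(v_s,\dots,v_{s-\ell})$, for all monomials $P$ of degree between $1$ and $D$.

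The function may depend on the horizon and on all known bounds. The predictor is *time-invariant* if it ignores $t$.

Randomization cannot reduce expected regret, since replacing a random prediction by its mean does not increase the expected loss.

**Definition 2.2.** *Penalized least squares* with penalty $\Psi:\mathbb R^{d\times(d+m)}\to\mathbb R\cup\{\infty\}$ predicts $W_tv_t$, where $W_t$ minimizes $\Psi+L_t$. We assume that the minima are finite and attained, and that $W_t$ is selected by a fixed Borel function of the second moments. The penalty need not be convex, and it may depend on the horizon.

Penalized least squares is time-invariant, with degree two and memory one. It covers ridge regression, the lasso, nuclear-norm penalties and stability constraints. Other predictors of degree two include total least squares, the Yule–Walker method, lagged instrumental variables, the Vovk–Azoury–Warmuth forecaster [Vov01, AW01], and posterior means for a Gaussian noise model with any prior.

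### 2.3 Two algorithms

Our main upper bound is for the following penalized method, which does not need to know $T$ or $r$.

> **Algorithm 1 (constrained least squares).** At time $t$, compute
> $$W_t=\operatorname*{argmin}_{\|W\|_F\le K}\ \big(\|W\|_F^2+L_t(W)\big)$$
> and predict $\hat x_{t+1}=W_tv_t$.

For higher moments we use a known forecaster that accepts a preliminary guess, or *hint*.

**Theorem 2.3** ([PZ26, Theorem 1]; see also [JC24]). *Given hints $\tilde x_{t+1}$, predict $W_tv_t$, where $W_t$ minimizes $\|W\|_F^2+L_t(W)+\|\tilde x_{t+1}-Wv_t\|^2$. Then, for all sequences and all $W$,*
$$R_T(W)\le\|W\|_F^2+\max_{t<T}\|x_{t+1}-\tilde x_{t+1}\|^2\,(d+m)\ln\Big(1+\frac{\sum_{t<T}\|v_t\|^2}{d+m}\Big).$$

## 3 Related work

**Marginally stable systems.** The closest work is [GLS+20]. It bounds regret through the largest prediction error, and controls that error by writing the current state as a small combination of earlier states. Our upper bound follows this plan. The lower bound in [GLS+20, Appendix A] uses regressors that do not come from a linear system with bounded noise.

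Pai and Zheng [PZ26] obtain polylogarithmic regret under adversarial noise, even with partial observations, when the model is known or its spectrum is real. Their model-free hints are polynomial filters that cancel the marginal modes; related filters appear in sequence preconditioning [MH26]. Our lower bounds apply when the learner's window is shorter than a constant fraction of $d/r$, and they use complex eigenvalues.

**Limitations of least squares.** Hassibi and Kailath [HK01] show that recursive least squares can amplify disturbances. Simchowitz, Boczar and Recht [SBR19] show that least squares can be inconsistent for the Markov parameters of a marginally stable system. Vovk [Vov01] and Vaškevičius and Zhivotovskiy [VZ20] separate least squares from nonlinear forecasters in other settings. Those separations can be overcome by using second moments differently, whereas ours cannot. Chen, Qian, Rakhlin and Zhivotovskiy [CQRZ26] prove linear lower bounds for all learners when both regressors and comparators are unrestricted.

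**Sufficient statistics.** Foster, Rakhlin and Sridharan [FRS18] show that regret bounds expressible through additive statistics can be attained by algorithms that store only those statistics. In our problem the comparator's loss is a function of second moments, but the constraint on the adversary is not.

**Techniques.** The residual identity for recursive least squares is classical [AW01, ZV09], as is the be-the-leader inequality [KV05]. Our symmetrization combines the classical use of a nearly translation-invariant prior [LC98] with a two-point bound [Tsy09]; we add a stopping rule that follows the drifting estimate. Moment matching is also a standard device for lower bounds. The filter in Appendix A is a rescaled Blaschke product. Zhang [Zha26] uses the continuous-time counterpart to extrapolate noiseless exponential sums, and [GLS+20, Appendix G] uses a polynomial filter from [CKPS16] for a similar purpose.

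## 4 Our results

We use the assumptions of [GLS+20], with a single constant for all the bounds.

**Assumption 4.1.** The trajectory satisfies (1), and:

- $\|x_0\|$, $\|u_t\|$, $\|\xi_t\|$ and $\|(A,B)\|_F$ are at most $K$.
- $A$ has spectral radius at most one.
- $S^{-1}AS$ is in Jordan form with blocks of size at most $r$, for some $S$ with $\|S\|\|S^{-1}\|\le K$.

We call such a system, together with its trajectory, an *instance*. Asymptotic notation hides constants depending on $d,m,r,\ell,D,K$. The lower bounds hold once $K$ and $T$ exceed constants depending only on $r,\ell,D$. They use no inputs, and their trajectories are fixed in advance.

### 4.1 Second moments

**Theorem 4.2** (A faster rate). *On every instance and for every $T\ge2$, Algorithm 1 has*
$$R_T=O\big(T^{2r/(2r+1)}\ln T\big).$$

Our main theorem matches this bound, including the logarithm.

**Theorem 4.3** (Lower bound for second moments). *Let $d\ge(2r+1)(2\ell+1)+1$. For every moment predictor of degree two and memory $\ell$, there are an instance and a time $t\le T$ with*
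$$R_t=\Omega\big(T^{2r/(2r+1)}\ln T\big).$$
*If the predictor is time-invariant, one can take $t=T$.*

For penalized least squares, the bound also holds against the true system. This is the quantity estimated in [GLS+20, Theorem 4.2].

**Theorem 4.4** (Lower bound for every penalty). *Let $d\ge6r+4$. For every penalty $\Psi$, there is an instance on which penalized least squares has*
$$R_T(W^*)=\Omega\big(T^{2r/(2r+1)}\ln T\big).$$

**Corollary 4.5.** *For diagonalizable systems of any fixed dimension $d\ge10$, the best worst-case regret of penalized least squares is $\Theta(T^{2/3}\ln T)$, under either notion of regret.*

*Remark.* The restriction on the learner's information is essential. The hard matrices in Theorem 4.3 satisfy $A(A^{2p}-I)^r=0$ with $p=2\ell+1$. This recurrence gives a hint with bounded error from the last $2pr<d$ states. By Theorem 2.3, a learner with that much memory has regret $O(\ln T)$ on the same trajectories.

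### 4.2 Higher moments

**Theorem 4.6** (No fixed degree suffices). *Let $D\ge2$ be even and $d\ge(2r+1)(2\ell+1)+1$. Among moment predictors of degree $D$ and memory $\ell$:*

1. *The best worst-case value of $\max_{t<T}\|x_{t+1}-\hat x_{t+1}\|$ is $\Theta(T^{r/(Dr+1)})$.*
2. *The best worst-case value of $R_T$ is $\Omega(T^{1/(2D+6)})$ and $O(T^{2r/(Dr+1)}\ln T)$.*

The regret exponent is therefore of order $1/D$. For $D\ge4$ we do not determine it exactly.

## 5 Outlines of main proofs

### 5.1 Where the exponent comes from

For small $\epsilon$, the current state is a combination of past states with coefficients of Euclidean norm $O(\sqrt\epsilon)$, plus a remainder of size $O(\epsilon^{-r})$. A bounded matrix that fits the past with total loss $O(T)$ therefore has prediction error $O(\sqrt{\epsilon T}+\epsilon^{-r})$. The best choice of $\epsilon$ gives $T^{r/(2r+1)}$.

To see why such errors occur, consider a scalar regression $y=z+\text{noise}$. Hold $|z|=1$ for about $T$ rounds and let the noise cancel the signal, so that the estimated slope is zero. A Jordan block then raises $z$ to $Z=k^r$ in $k$ rounds. If $kZ^2\approx T$, the estimate lags throughout, and the errors have order $Z$.

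### 5.2 From least squares to every moment predictor

Large errors do not by themselves imply large regret. In this example, both the learner and the best comparator have loss of order $T$. We must show that the learner cannot save even a fraction of about $1/k$ of its loss.

Replace the responses $y_j$ by $\beta^\top\psi_j+\sigma y_j$, where $\psi_j$ is the feature vector, $\beta$ is a random shift and $\sigma$ is a random sign. If $\theta_j$ is the original least-squares estimate, the moments reveal only $\beta+\sigma\theta_j$. A flat prior on $\beta$ would hide $\sigma$ completely. Since $\beta$ must be bounded, the drift of $\theta_j$ leaks the sign near the boundary. We remove this leak by stopping sequences at random, so that the surviving estimates have almost the same distribution under both signs.

### 5.3 The logarithmic factor

While the errors have size $Z$, we grow a second Jordan block with eigenvalue $-1$. Least squares keeps using this alternating feature to explain its error, with the wrong sign for the next round. Each doubling of the feature's sum of squares costs order $Z^2$, and there is room for order $\ln k$ doublings.

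### 5.4 Comparing with the true system

For penalized least squares, the gap between the learner's loss and the minimum penalized loss never decreases. We extend the stopped trajectory until the true system is almost the best fit. We also construct a second trajectory, with the same moments, whose true system is the earlier best fit. The regret against the true system must be large on one of the two.

## 6 Conclusion

The guarantee of [GLS+20] can be improved by a polynomial factor without leaving least squares, and $T^{2r/(2r+1)}\ln T$ is the exact limit of that improvement. Against the best matrix in hindsight, further progress requires information that second moments and a short window do not contain. Appendix F lists the questions that remain.

## References

- [AW01] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
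- [CKPS16] X. Chen, D. Kane, E. Price and Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
- [CQRZ26] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- [FRS18] D. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.
- [GLS+20] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020. arXiv:2002.02064v3.
- [HK01] B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control*, 2001.
- [JC24] A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. arXiv:2405.19175.
- [KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
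- [LC98] E. Lehmann and G. Casella. *Theory of Point Estimation*. Springer, 1998.
- [MH26] A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390.
- [PZ26] C.-F. Pai and Y. Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.
- [SBR19] M. Simchowitz, R. Boczar and B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- [VZ20] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304.
- [Zha26] R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.
- [ZV09] F. Zhdanov and V. Vovk. Competing with Gaussian linear experts. arXiv:0910.4683.

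## A Proof of Theorem 4.2 (constrained least squares)

### A.1 Writing the state in terms of its past

**Lemma A.1.** *On every instance, for every $t$ and every $0<\epsilon\le1/d$, we can write $v_t=\sum_{s=0}^{t-1}a_sv_s+w$ with real coefficients such that*
$$\|a\|_2^2\le7d\epsilon,\qquad\|a\|_1\le2\sqrt d,\qquad\|w\|\le C\epsilon^{-r}.$$
*The constant $C$ depends only on $K$ and $r$.*

For comparison, the volume-doubling argument of [GLS+20] gives $\|a\|_1=O(d+m)$ and a remainder bound that grows with $\ln t$.

*Proof.* For each eigenvalue $\lambda$ of $A$ with $|\lambda|>e^{-\epsilon}$, put $\lambda'=e^{-2\epsilon}/\bar\lambda$, so that $|\lambda'|<e^{-\epsilon}$. Counting multiplicities, define
$$H(z)=\prod_{|\lambda|>e^{-\epsilon}}\frac{1-\lambda z}{1-\lambda'z}=\sum_{i\ge0}H_iz^i.$$
The coefficients are real, and $H_0=1$. We take $a_s=-H_{t-s}$ and $w=\sum_{i=0}^tH_iv_{t-i}$.

*The coefficients.* Each factor is analytic on $|z|\le e^\epsilon$ and has modulus $|\lambda|e^\epsilon\le e^\epsilon$ on the boundary. Parseval's identity gives
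$$\sum_{i\ge1}H_i^2e^{2\epsilon i}\le e^{2d\epsilon}-1\le7d\epsilon.$$
This bounds $\|a\|_2$. By Cauchy–Schwarz, $\|a\|_1^2\le7d\epsilon/(e^{2\epsilon}-1)\le4d$.

*The remainder.* The input part of $w$ has norm at most $K(1+2\sqrt d)\le3K/\epsilon$. The state part is the coefficient of $z^t$ in
$$H(z)(I-zA)^{-1}\sum_{s\ge0}\zeta_sz^s,$$
where $\zeta_0=x_0$ and $\zeta_s=Bu_{s-1}+\xi_s$ have norm at most $K^2+K$. If $\mathcal N$ is the nilpotent part of the Jordan form, then
$$H(z)(I-zA)^{-1}=S\sum_{j=1}^rG_j(z)(z\mathcal N)^{j-1}S^{-1}.$$
Here $G_j$ is diagonal. Its entries are $H(z)/(1-\lambda z)^j$ on a block with eigenvalue $\lambda$ and size at least $j$, and zero on smaller blocks.

Let $g=\sum_i g_iz^i$ be a nonzero entry. If $|\lambda|>e^{-\epsilon}$, its denominator cancels against $j$ factors of $H$. Any subproduct of $H$ has modulus at most $e^{d\epsilon}\le e$ on the disk. So in all cases $g$ is analytic on $|z|<e^\epsilon$, and $|g(z)|\le e|1-\lambda''z|^{-j}$ there for some $|\lambda''|\le e^{-\epsilon}$.

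On the circle $|z|=e^{\epsilon/2}$ we have $|1-\lambda''z|\ge\epsilon/3$, and the mean of $|1-\lambda''z|^{-2}$ is at most $(1-e^{-\epsilon})^{-1}\le3/\epsilon$. Hence
$$\sum_i|g_i|^2e^{\epsilon i}\le e^2(3/\epsilon)^{2j-1}.$$
Write $G_j=\sum_iG_{j,i}z^i$. For any vectors $w_i$ of norm at most one, Cauchy–Schwarz in each coordinate gives
$$\Big\|\sum_iG_{j,i}w_i\Big\|^2\le e^2(3/\epsilon)^{2j-1}\sum_ie^{-\epsilon i}\|w_i\|^2\le e^2(3/\epsilon)^{2j}.$$
Since $\|\mathcal N\|\le1$, the state part of $w$ has norm at most $eK(K^2+K)\sum_{j\le r}(3/\epsilon)^j$. ∎

### A.2 Finishing the proof

Let $\Phi_t=\|\cdot\|_F^2+L_t$ and $F_t=\Phi_t(W_t)$. Put
$$\Sigma_t=I+\sum_{s<t}v_sv_s^\top,\qquad h_t=v_t^\top\Sigma_t^{-1}v_t,\qquad\|U\|_t^2=\operatorname{tr}(U\Sigma_tU^\top).$$
Since $W_t$ minimizes the quadratic $\Phi_t$ over a convex set,
$$\Phi_t(W)\ge F_t+\|W-W_t\|_t^2\qquad\text{whenever }\|W\|_F\le K.\tag{2}$$
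In particular, $\|W^*-W_t\|_t^2\le K^2(t+1)$. Apply Lemma A.1 with $\epsilon=T^{-1/(2r+1)}/d$. For $t<T$, the error $\eta_t=x_{t+1}-W_tv_t$ satisfies
$$\|\eta_t\|\le K+\|a\|_2\|W^*-W_t\|_t+2K\|w\|=O(T^{r/(2r+1)}).\tag{3}$$

Next, $\|\eta_t\|\le\|x_{t+1}-W_{t+1}v_t\|+\sqrt{h_t}\,\|W_{t+1}-W_t\|_t$. Cauchy–Schwarz and (2) give $\|\eta_t\|^2\le(1+h_t)(F_{t+1}-F_t)$. Summing, and using $F_T\le K^2+L_T(W)$ for every $W$ in the ball, we get
$$R_T\le K^2+\sum_{t<T}\|\eta_t\|^2\frac{h_t}{1+h_t}\le K^2+\max_{t<T}\|\eta_t\|^2\ln\det\Sigma_T.$$
The last step uses $h/(1+h)\le\ln(1+h)$ and $\det\Sigma_{t+1}=(1+h_t)\det\Sigma_t$. Since $\|v_t\|=O(T^r)$, we have $\ln\det\Sigma_T=O(\ln T)$. The theorem follows from (3). ∎

## B Embedding regression into a linear system

We build the hard instances from scalar regression problems. In round $j$, a learner receives a feature $\psi_j\in\mathbb R^q$ and predicts a response $y_j\in\mathbb R$. We call the feature sequence the *design*.

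**Lemma B.1.** *Let $M\in\mathbb R^{q\times q}$ satisfy $(M^2-I)^r=0$, and let $p=2\ell+1$ and $d\ge pq+1$. Fix a design $\psi_1,\dots,\psi_n$, and put $\psi_0=0$ and $\mathcal E=\sum_j\|\psi_j-M\psi_{j-1}\|^2$. There are matrices $A_\theta$ for $\theta\in\mathbb R^q$, and a trajectory $x_0=0,x_1,\dots,x_{pn}$ for each response sequence, with the following properties.*

1. *If $\|\theta\|\le C$, then $A_\theta$ meets the conditions on $A$ in Assumption 4.1, with $K$ depending only on $C,M,\ell$. If also $\|\psi_j-M\psi_{j-1}\|\le C$ and $|y_j-\theta^\top\psi_j|\le C$ for all $j$, then $A_\theta$ and the trajectory form an instance.*
2. *A moment predictor of degree $D$ and memory $\ell$ induces a prediction $\hat y_j$ that depends on the responses only through*
$$\sum_{i<j}y_i^a\psi_i^\alpha,\qquad a\ge1,\quad a+|\alpha|\le D,\tag{4}$$
*where $\alpha$ is a multi-index. The same holds for the moments at time $p(j-1)$.*
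3. *For every $\theta$ and $j$,*
$$R_{pj}(A_\theta)\ge\sum_{i\le j}(y_i-\hat y_i)^2-\sum_{i\le j}(y_i-\theta^\top\psi_i)^2-\mathcal E.$$
*Moreover, $L_{pj}(A_\theta)\le\mathcal E+\sum_{i\le j}(y_i-\theta^\top\psi_i)^2$ and $\inf_WL_{pj}(W)\ge\min_\theta\sum_{i\le j}(y_i-\theta^\top\psi_i)^2$.*

*Proof.* The state consists of $p$ registers in $\mathbb R^q$ and one output coordinate. Any further coordinates stay zero. Round $j$ occupies the times $p(j-1)+i$ for $1\le i\le p$. At the $i$-th of these times, register $i$ holds $\psi_j$ and the other registers are zero. The output is $y_j$ if $i=\ell+1$, and zero otherwise.

Let $Q$ copy register $i$ to register $i+1$ for $i<p$, and send register $p$ to register $1$ through $M$. Let $E$ read register $\ell$. Define
$$A_\theta=\begin{pmatrix}Q&0\\\theta^\top E&0\end{pmatrix}.$$
Since $Q^p=I_p\otimes M$, we have $(Q^{2p}-I)^r=0$. Thus the eigenvalues of $Q$ are roots of unity, and its Jordan blocks have size at most $r$. The matrix $\left(\begin{smallmatrix}I&0\\\theta^\top EQ^{-1}&1\end{smallmatrix}\right)$ conjugates $Q\oplus0$ to $A_\theta$, and its condition number is bounded for bounded $\theta$. The only nonzero perturbations are $\psi_j-M\psi_{j-1}$ in register $1$ and $y_j-\theta^\top\psi_j$ in the output. This proves part 1.

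Let $\hat y_j$ be the output coordinate of the prediction made at time $p(j-1)+\ell$. The last $\ell$ states then contain no response. Any window of $\ell+1$ consecutive states that contains $y_i$ lies entirely within round $i$. Hence a monomial involving an output coordinate sums either to zero or to one of the quantities (4). The other monomials depend only on the design. This proves part 2.

The list of perturbations gives the upper bound on $L_{pj}(A_\theta)$. The other two bounds in part 3 follow by keeping only the losses in the output coordinate at the times when responses appear. ∎

## C Proof of Theorem 4.3 (second moments)

In this appendix and the next, rounds are numbered from a negative integer onward. The rounds with negative index have response $y_j=0$, and their features span $\mathbb R^q$. For $j\ge0$, define
$$\Sigma_j=\sum_{i<j}\psi_i\psi_i^\top,\qquad\theta_j=\Sigma_j^{-1}\sum_{i<j}y_i\psi_i,\qquad\eta_j=y_j-\theta_j^\top\psi_j,\qquad h_j=\psi_j^\top\Sigma_j^{-1}\psi_j.$$
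Let $\mathrm{RSS}_j=\sum_{i<j}(y_i-\theta_j^\top\psi_i)^2$ be the residual sum of squares. Then $\mathrm{RSS}_0=0$, and
$$\mathrm{RSS}_{j+1}-\mathrm{RSS}_j=\min_a\big(a^\top\Sigma_ja+(\eta_j-a^\top\psi_j)^2\big)=\frac{\eta_j^2}{1+h_j}.\tag{5}$$

### C.1 Symmetrization with a stopping rule

For $\beta\in\mathbb R^q$ and $\sigma=\pm1$, put $y_j^{\beta,\sigma}=\beta^\top\psi_j+\sigma y_j$. This sequence has least-squares estimates $\beta+\sigma\theta_j$ and the same residual sums $\mathrm{RSS}_j$.

**Lemma C.1.** *Let $b_0=0,b_1,\dots,b_{n-1}\in\mathbb R^q$ satisfy $\sum_j\|b_{j+1}-b_j\|\le\omega$, where $\omega>0$. Suppose that $\hat y_j$ is a Borel function of $j$, $\sum_{i<j}y_i^{\beta,\sigma}\psi_i$ and $\sum_{i<j}(y_i^{\beta,\sigma})^2$. Then there are $\beta$ with $\|\beta\|\le2\omega$, a sign $\sigma$, and $1\le\tau\le n$ such that*
$$\sum_{j=0}^{\tau-1}(\hat y_j-y_j^{\beta,\sigma})^2-\mathrm{RSS}_\tau\ \ge\ 2^{-q-2}\sum_{j=0}^{n-1}\frac{\eta_j^2h_j}{1+h_j}-\frac{4(q+2)^2}{\omega^2}\sum_{j=0}^{n-1}\eta_j^2\|\theta_j-b_j\|^2.\tag{6}$$

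The first sum on the right is the regret of least squares itself. The second measures how far its estimates stray from a path of bounded length.

*Proof.* For $0\le j<n$, define
$$\omega_j=2\omega-\sum_{i=0}^{j-1}\|b_{i+1}-b_i\|\in[\omega,2\omega],\qquad w_j(\beta,\sigma)=\big(\omega_j-\|\beta+\sigma b_j\|\big)_+^2,$$
and set $w_n=0$. By the triangle inequality, $w_{j+1}\le w_j$. If $V$ is the volume of the unit ball, the total mass of $w_j$ is
$$m_j=\sum_\sigma\int w_j\,d\beta=\frac{4V\omega_j^{q+2}}{(q+1)(q+2)}.$$
Draw $(\beta,\sigma)$ with density $w_0/m_0$. Then draw $\tau$ so that $\Pr(\tau>j\mid\beta,\sigma)=w_j/w_0$. By (5), the expectation of the left side of (6) is
$$\frac1{m_0}\sum_{j=0}^{n-1}\Big(I_j-\frac{m_j\eta_j^2}{1+h_j}\Big),\qquad I_j=\sum_\sigma\int w_j\,(\hat y_j-y_j^{\beta,\sigma})^2\,d\beta.\tag{7}$$

Fix $j$ and change variables to $\vartheta=\beta+\sigma\theta_j$. The learner's statistics are $\Sigma_j\vartheta$ and $\vartheta^\top\Sigma_j\vartheta+\mathrm{RSS}_j$. Thus $\hat y_j$ depends on $\vartheta$ and not on $\sigma$. The response is $\vartheta^\top\psi_j+\sigma\eta_j$, and the two signs have weights
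$$w^\pm(\vartheta)=\big(\omega_j-\|\vartheta\mp(\theta_j-b_j)\|\big)_+^2.$$
For every real $x$, with the convention $0/0=0$,
$$w^+(x-\eta_j)^2+w^-(x+\eta_j)^2\ge\frac{4w^+w^-}{w^++w^-}\,\eta_j^2\ge\Big(w^++w^--2\big(\sqrt{w^+}-\sqrt{w^-}\big)^2\Big)\eta_j^2.$$
Let $\delta_j=\|\theta_j-b_j\|$. The difference $\sqrt{w^+}-\sqrt{w^-}$ has absolute value at most $2\delta_j$, and it vanishes outside two balls of radius $\omega_j$. Integrating gives
$$I_j\ge\eta_j^2\big(m_j-16V\omega_j^q\delta_j^2\big)\ge m_j\eta_j^2\Big(1-\frac{4(q+2)^2\delta_j^2}{\omega^2}\Big).$$
Substitute this into (7) and use $2^{-q-2}\le m_j/m_0\le1$. The result is (6) in expectation, so (6) holds for some outcome. ∎

### C.2 The hard design

Let $J$ be the $r\times r$ Jordan block with eigenvalue one. Take $q=2r+1$ and $M=1\oplus J\oplus(-J)$, with basis vectors $\mathbf e_0,\dots,\mathbf e_{2r}$. Write $\psi_j=(\phi_j,\phi'_j)$, where $\phi_j$ consists of coordinates $0,\dots,r$.

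For a scalar sequence $z$, let $\Delta z_j=z_{j+1}-z_j$ and $[z]_j=(z_j,\Delta z_j,\dots,\Delta^{r-1}z_j)$. Then
$$\big\|[z]_{j+1}-J[z]_j\big\|=|\Delta^rz_j|.$$
Fix a smooth function $f:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Let $\Lambda\ge2$ be an even integer, chosen below in terms of $r$. For a large integer $k\ge\max\{2r,\Lambda\}$, set
$$Z=k^r,\qquad N=8kZ^2,\qquad\mu=\Lambda Z^2.$$

**Loading rounds ($j<0$).** Hold each of the two features $\mathbf e_0\pm\mathbf e_1$ for $N/2$ consecutive rounds. Then, for $2\le i\le2r$, hold each of $\mathbf e_0\pm\mathbf e_i$ for $\mu/2$ rounds. All responses are zero. The resulting matrix $\Sigma_0$ is diagonal:
$$\Sigma_0=\operatorname{diag}\big(N+(2r-1)\mu,\ N,\ \mu,\dots,\mu\big)\succeq\mu I.$$

**Active rounds ($0\le j<5k+k^2$).** Define
$$z_j=Zf(j/k),\qquad g_s=\binom sr\big(1-f(s/(4k))\big).$$
Set $y_j=z_j$ and $\phi_j=(1,[z]_j)$. Set $\phi'_j=0$ for $0\le j<k$, and $\phi'_{k+s}=(-1)^s[g]_s$ for $s\ge0$.

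The mean value theorem and Leibniz's rule give $|\Delta^iz_j|=O(Zk^{-i})$ for $i\le r$, and $|\Delta^rg_s|=O(1)$. Also $[z]_0=[g]_0=0$. Hence $\|\psi_j-M\psi_{j-1}\|=O(1)$ throughout. This difference vanishes in all but $O(\mu+k)$ rounds, because $M$ fixes $\mathbf e_0$ and $\mathbf e_1$. Therefore
$$\mathcal E=O(Z^2).\tag{8}$$
The design has $O(k^{2r+1})$ rounds. The last $k^2$ of them have feature $\mathbf e_0+Z\mathbf e_1$ and response $Z$. The residual $y_j-\mathbf e_1^\top\psi_j$ is $\pm1$ in exactly $N$ rounds and zero in all others.

### C.3 Least squares on the hard design

**Lemma C.2.** *For every real polynomial $P$ of degree at most $r$ and every integer $s\ge1$,*
$$\Big(\sum_{i=0}^{s-1}(-1)^iP(i)\Big)^2\le\frac{C_r}s\sum_{i=0}^{s-1}P(i)^2.$$

*Proof.* The sequence $P(0),\dots,P(s-1)$ splits into at most $r$ monotone runs. So its alternating sum has absolute value at most $3r\max_{i<s}|P(i)|$. It remains to bound $\max_{i<s}P(i)^2$ by a constant times the mean square. This is immediate for $s\le r$.

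Otherwise, let $\nu=\lfloor s/(r+1)\rfloor$. For $0\le i_0<\nu$, interpolate $P$ at the nodes $i_0,i_0+\nu,\dots,i_0+r\nu$. On $[0,s]$, the Lagrange basis polynomials are bounded by $(s/\nu)^r\le(2r+2)^r$. Thus $\max_{i<s}P(i)^2\le C\sum_{j=0}^rP(i_0+j\nu)^2$. Averaging over $i_0$ finishes the proof. ∎

Let $b_j$ be the least-squares estimate from the rounds $i<j$ that uses only the features $\phi_i$. We also regard it as a vector in $\mathbb R^q$, padded with zeros. Note that $b_0=0$.

**Lemma C.3.** *There are constants $\Lambda$ and $C$, depending only on $r$, such that for all large $k$:*

1. *$\sum_{j=0}^{2k-1}\|b_{j+1}-b_j\|\le C$, and $\|\theta_j\|\le C$ for $0\le j\le2k$.*
2. *$\sum_{j=0}^{2k-1}\eta_j^2\|\theta_j-b_j\|^2\le CZ^2\ln k$.*
3. *$\sum_{j=0}^{2k-1}\eta_j^2h_j/(1+h_j)\ge Z^2(\ln k)/256$.*

*Proof.* Throughout, $0\le j\le2k$, and the constants $C$ do not depend on $\Lambda$.

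**The path $b_j$ is short.** Let $\Gamma_j=\sum_{i<j}\phi_i\phi_i^\top\succeq\mu I$. In an active round, $\phi_i=z_i\mathbf e_1+\phi_i^\perp$ with $\|\phi_i^\perp\|\le CZ/k$. Since the loading rounds contribute a diagonal matrix,
$$\Gamma_j\mathbf e_1=\Big(N+\sum_{i=0}^{j-1}z_i^2\Big)\mathbf e_1+\gamma,\qquad\gamma=\sum_{i=0}^{j-1}z_i\phi_i^\perp,\qquad\|\gamma\|\le CZ^2.$$
Multiplying by $\Gamma_j^{-1}$ gives $\|\Gamma_j^{-1}\mathbf e_1\|\le(1+\|\gamma\|/\mu)/N\le C/N$. So for every active round $i$,
$$\|\Gamma_j^{-1}\phi_i\|\le\frac{CZ}N+\frac{CZ}{k\mu}\le\frac C{kZ}.$$
Since $\|\sum_{i<j}y_i\phi_i\|\le CkZ^2$, it follows that $|b_j^\top\phi_j|\le CZ$. The recursive update
$$b_{j+1}-b_j=\Gamma_{j+1}^{-1}\phi_j\,(y_j-b_j^\top\phi_j)$$
therefore has norm at most $C/k$ for $j<2k$. This bounds the length of the path.

**The estimate $\theta_j$ is close to $b_j$.** For $j\le k$, the matrix $\Sigma_j$ is block diagonal and $\sum_{i<j}y_i\phi_i'=0$, so $\theta_j=b_j$.

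From round $k$ onward, $\phi_j$ equals $\bar\phi=\mathbf e_0+Z\mathbf e_1$, and $y_j=Z$. For $j\ge k$, put $\bar\eta_j=Z-b_j^\top\bar\phi$. Comparing the loss of $b_j$ with that of the zero vector gives
$$N(b_{j,0}^2+b_{j,1}^2)\le2kZ^2=N/4.$$
Hence $|b_j^\top\bar\phi|\le\frac12\sqrt{1+Z^2}$, and $Z/4\le\bar\eta_j\le2Z$.

Now let $j=k+s$ with $1\le s\le k$. Then
$$\Sigma_j(\theta_j-b_j)=\sum_{i<j}\psi_i(y_i-b_j^\top\phi_i)=\Big(0,\ \bar\eta_j\sum_{i=0}^{s-1}\phi'_{k+i}\Big).\tag{9}$$
The first block vanishes by the normal equations for $b_j$. In the second block, loading rounds with opposite signs cancel.

Take any $a\in\mathbb R^q$, with second block $a'$. For $0\le i\le k$, we have $a'^\top\phi'_{k+i}=(-1)^iP(i)$ for a polynomial $P$ of degree at most $r$. Moreover,
$$\sum_{i=0}^{s-1}P(i)^2\le2\sum_{i=0}^{s-1}(a^\top\psi_{k+i})^2+2s(a_0+Za_1)^2\le2a^\top\Sigma_ja,$$
because $s(a_0+Za_1)^2\le N(a_0^2+a_1^2)\le a^\top\Sigma_0a$. By (9) and Lemma C.2,
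$$\big(a^\top\Sigma_j(\theta_j-b_j)\big)^2\le\frac{C\bar\eta_j^2}s\,a^\top\Sigma_ja.$$
Choosing $a=\theta_j-b_j$ yields
$$(\theta_j-b_j)^\top\Sigma_j(\theta_j-b_j)\le\frac{C\bar\eta_j^2}s,\qquad\text{and hence}\qquad\|\theta_j-b_j\|^2\le\frac Cs.\tag{10}$$
This completes part 1.

**The errors have order $Z$.** For $k\le j<2k$, we have $h_j\le\|\psi_j\|^2/\mu\le C/\Lambda$. By (10), $|\eta_j-\bar\eta_j|\le C\sqrt{h_j}\,\bar\eta_j$. Fix $\Lambda$ so large that $h_j\le1$ and $|\eta_j-\bar\eta_j|\le\bar\eta_j/2$. Then
$$Z/8\le\eta_j\le3Z\qquad(k\le j<2k).$$
Summing (10) over $s$ proves part 2.

**The $h_j$ sum to a logarithm.** Since $\Sigma_{2k}\succeq\Sigma_k$, the ratio of their determinants is at least the ratio of any pair of corresponding diagonal entries. Using coordinate $r+1$, we find for large $k$ that
$$\sum_{j=k}^{2k-1}h_j\ge\ln\frac{\det\Sigma_{2k}}{\det\Sigma_k}\ge\ln\Big(1+\frac1\mu\sum_{s=0}^{k-1}\binom sr^2\Big)\ge\frac12\ln k.$$
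Together with $\eta_j\ge Z/8$ and $h_j\le1$, this proves part 3. ∎

### C.4 Finishing the proof

Choose $k=\Theta(T^{1/(2r+1)})$ so that the whole design, embedded by Lemma B.1, takes at most $T$ steps. Coordinate $0$ of every feature equals one, so $\sum y_i$ is a coordinate of $\sum y_i\psi_i$. By Lemma B.1(2), the induced predictions therefore satisfy the hypothesis of Lemma C.1.

Apply that lemma with $n=2k$ and the path $b_j$. Take $\omega$ to be a sufficiently large constant depending on $r$. By Lemma C.3, the right side of (6) is $\Omega(Z^2\ln k)$.

Let $(\beta,\sigma,\tau)$ be the resulting triple, and let $t$ be the time at which round $\tau-1$ ends. The responses $y^{\beta,\sigma}$ give an instance with true matrix $A_{\beta+\sigma\mathbf e_1}$. The vector $\theta'=\beta+\sigma\theta_\tau$ is bounded, so $A_{\theta'}$ is an allowed comparator. By Lemma B.1(3) and (8),
$$R_t(A_{\theta'})\ge\Omega(Z^2\ln k)-O(Z^2)=\Omega\big(T^{2r/(2r+1)}\ln T\big).\tag{11}$$

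If the predictor is time-invariant, prepend $T-t$ zero states. This changes neither its later predictions nor the comparator's loss, so the bound holds at time $T$. ∎

## D Proof of Theorem 4.4 (penalized least squares)

Normalize the penalty so that $\min\Psi=0$. Let $\mathcal R$ be the supremum of $R_T(W^*)$ over all instances. By prepending zero states, we also have $R_s(W^*)\le\mathcal R$ for $s\le T$ on every instance with $x_0=0$.

Define
$$F_s=\min(\Psi+L_s),\qquad U_s=\sum_{i<s}\|x_{i+1}-\hat x_{i+1}\|^2-F_s.$$
Evaluating $\Psi+L_{s+1}$ at $W_s$ shows that $U_{s+1}\ge U_s$. Also $U_0=0$.

Take $\beta,\sigma,\tau,t,\theta'$ from Section C.4, with $\ell=1$. Then
$$R_t(A_{\theta'})=U_t+\big(F_t-L_t(A_{\theta'})\big).\tag{12}$$
We bound each term in terms of $\mathcal R$.

**Extending the trajectory.** Continue the responses $y^{\beta,\sigma}$ to the end of the design, at time $t'\le T$. The true matrix $A=A_{\beta+\sigma\mathbf e_1}$ has $L_{t'}(A)\le N+\mathcal E$. By Lemma B.1(3), $F_{t'}$ is at least the final residual sum of squares. Keeping only the loading rounds and the last $k^2$ rounds gives
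$$F_{t'}\ge\min_{a_0,a_1}\Big(N(a_0^2+a_1^2)+k^2(Z-a_0-Za_1)^2\Big)=\frac N{1+Z^{-2}+8/k}\ge N-O(Z^2).$$
Therefore
$$U_t\le U_{t'}=R_{t'}(A)+L_{t'}(A)-F_{t'}\le\mathcal R+O(Z^2).\tag{13}$$

**A second trajectory with the same moments.** For the rounds $j<\tau$, consider the responses $y'_j=\theta'^\top\psi_j+\nu_j$. Here $\nu_j$ alternates between $\pm\sqrt{2\,\mathrm{RSS}_\tau/N}$ on the $N/2$ loading rounds with feature $\mathbf e_0+\mathbf e_1$, and is zero elsewhere. Since $\mathrm{RSS}_\tau\le2kZ^2=N/4$, we have $|\nu_j|\le1$. So these responses give an instance whose true matrix is $A_{\theta'}$.

The number $N/2$ is even, so $\sum\nu_j\psi_j=0$. Also $\sum\nu_j^2=\mathrm{RSS}_\tau$. It follows that
$$\sum_{j<\tau}y'_j\psi_j=\Sigma_\tau\theta',\qquad\sum_{j<\tau}(y'_j)^2=\theta'^\top\Sigma_\tau\theta'+\mathrm{RSS}_\tau.$$
These are also the statistics of $y^{\beta,\sigma}$. By Lemma B.1(2), the two trajectories have the same function $L_t$, and hence the same $F_t$. On the second trajectory, the learner's loss is at least $F_t$, because $U\ge0$ on every trajectory. Thus
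$$F_t-L_t(A_{\theta'})\le\mathcal R.\tag{14}$$

Combining (11)–(14) gives $2\mathcal R\ge\Omega(Z^2\ln k)-O(Z^2)$, as required. ∎

## E Proof of Theorem 4.6 (higher moments)

### E.1 Upper bounds

Let $\tilde W_t$ minimize $\sum_{s<t}\|x_{s+1}-Wv_s\|^D$ over $\|W\|_F\le K$, taking the minimizer of least norm. Since $D$ is even, $\tilde W_t$ is determined by the moments of degree at most $D$ with memory one. Comparison with $W^*$ gives
$$\Big(\sum_{s<t}\|(W^*-\tilde W_t)v_s\|^D\Big)^{1/D}\le2KT^{1/D}.$$
By interpolation of norms, the coefficients in Lemma A.1 satisfy
$$\|a\|_{D/(D-1)}\le\|a\|_1^{1-2/D}\|a\|_2^{2/D}=O(\epsilon^{1/D}).$$
Take $\epsilon=T^{-1/(Dr+1)}/d$. Hölder's inequality gives
$$\|x_{t+1}-\tilde W_tv_t\|=O\big((\epsilon T)^{1/D}+\epsilon^{-r}\big)=O(T^{r/(Dr+1)}).$$
This is the upper bound in part 1. Using $\tilde W_tv_t$ as the hint in Theorem 2.3 gives a moment predictor that attains the upper bound in part 2.

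### E.2 Hiding a large observation among small ones

**Lemma E.1.** *Let $(\psi,y)\in\mathbb Z^q\times\mathbb Z$ have entries of absolute value at most $Z\ge1$. There are $n=O(Z^D)$ triples $(g_i,\nu_i,\nu'_i)$, with $g_i\in\{0,\dots,D\}^q$, $\nu_i,\nu_i'\in\{0,\dots,D\}$ and $|\nu_i-\nu_i'|=1$, such that*
$$P(\psi,y)-P(\psi,-y)=\sum_{i=1}^n\big(P(g_i,\nu_i)-P(g_i,\nu'_i)\big)$$
*for every polynomial $P$ of total degree at most $D$.*

*Proof.* By Newton's interpolation formula, the left side equals
$$\sum_{a\ge1,\ a+|\alpha|\le D}\binom\psi\alpha\left[\binom ya-\binom{-y}a\right]\Delta_\psi^\alpha\Delta_y^aP(0,0).$$
The coefficients are integers of size $O(Z^D)$. Since $a\ge1$, each finite difference is a sum of $O(1)$ terms of the required form. ∎

### E.3 The largest error

Take $q=r$ and $M=J$. For $0\le j\le k$, let $\psi_j=\big(\binom jr,\dots,\binom j1\big)$ and $y_j=\binom jr$. Then $\|\psi_{j+1}-J\psi_j\|=1$.

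Apply Lemma E.1 to each round $j<k$, and collect the resulting $O(k^{Dr+1})$ triples. Form two regression sequences:

- the pairs $(g_i,\nu'_i)$, followed by $(\psi_j,y_j)$ for $0\le j\le k$;
- the pairs $(g_i,\nu_i)$, followed by $(\psi_j,-y_j)$ for $0\le j\le k$.

Both give instances by Lemma B.1, with $\theta=\pm(1,0,\dots,0)$. They have the same design, and the same statistics (4) before the last round. So the last prediction is the same for both, and it misses one of them by at least $\binom kr$. Choosing $k=\Theta(T^{1/(Dr+1)})$ proves the lower bound in part 1.

### E.4 Regret

Take $q=2$ and $M=I_2$, and draw a uniform sign $\sigma$. The regression sequence has three stages:

1. For $g=0,\dots,D$ in turn, hold the feature $(g,0)$ for $n$ rounds. The responses are independent and uniform on $\{-D,\dots,D\}$.
2. For $j=1,\dots,k-1$, use the feature $(j,0)$ and the response $\sigma j$.
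3. Use the feature $(k,1)$ and the response $\sigma k$.

Every outcome gives an instance with $\theta=(\sigma,0)$, and $\mathcal E\le k+O(1)$. The comparator $\theta'=(0,\sigma)$ has regression loss $\sum y_j^2-(2k-1)$.

In the first stage, the learner's expected loss is at least $\mathbb E\sum y_j^2$, because the responses are independent and centered. We show that it learns little about $\sigma$ afterward.

Let $X(g,\nu)$ count the first-stage rounds with feature $(g,0)$ and response $\nu$. Consider the translation of $X$ that moves one count between two given adjacent responses at one feature. Condition on all other counts, and let $n'$ be the total of these two. The split is binomial with parameters $n'$ and $1/2$. Shifting it by one changes its law in total variation by its largest point probability, which is at most $(n'+1)^{-1/2}$. Since $n'$ is binomial with parameters $n$ and $2/(2D+1)$, the expectation of this bound is $O(n^{-1/2})$.

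In any later round, the statistics (4) are a linear function of $X$ plus a term depending on $\sigma$. By Lemma E.1, changing $\sigma$ has the same effect as $O(k^{D+1})$ such translations of $X$. By the triangle inequality, the laws of the statistics under the two signs are within total variation distance
$$\kappa=O(k^{D+1}/\sqrt n).$$
Since $\frac12(x-j)^2+\frac12(x+j)^2\ge j^2$ for every $x$, the expected loss on the response $\sigma j$ is at least $(1-\kappa)j^2$.

By Lemma B.1(3), the expected final regret against $A_{\theta'}$ is at least
$$(2k-1)-\kappa k^3-\mathcal E\ \ge\ k-\kappa k^3-O(1).$$
Taking $n=Ck^{2D+6}$ with $C$ large makes this at least $k/2-O(1)$. Choose $k=\Theta(T^{1/(2D+6)})$, and prepend a fixed number of zero states so that the trajectory ends at time $T$. The argument is unaffected by this fixed delay, and some outcome has regret at least the expectation. ∎

## F Open questions

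1. *What is the exact regret exponent for $D\ge4$?* Theorem 4.6 determines the largest error, but it determines the regret exponent only up to a constant factor.
2. *Does Theorem 4.4 extend to all predictors of degree two?* Its proof uses the monotonicity of $U_t$. A general predictor might gain during one part of the trajectory what it lost in another, and so do better against the true system.
3. *How do the rates depend on dimension and memory?* We have treated both as constants. In particular, we do not know the smallest dimension in which the logarithmic factor is necessary.
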